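# OPTIMAL RATES FOR THE EDGE OF A POISSON FOREST IN SUBANALYTIC CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

A set $G\subset[0,1]^N$ is observed through a Poisson process of intensity $nQI_G$, where $Q$ lies between two positive constants. The loss is the measure of the symmetric difference, and $G$ belongs to an infinite parametric class which is semialgebraic or, more generally, globally subanalytic. We prove that

1) the minimax rate has the form $n^{-1}(\log n)^{\alpha_1}(\log\log n)^{\alpha_2}\cdots$, with finitely many rational exponents,
2) every sequence of this form between $1/n$ and $(\log n)/n$ is the minimax rate of a semialgebraic class in some dimension, and
3) all rates $(\log n)^\alpha/n$ with rational $\alpha\in[0,1]$ occur in the plane.

The same holds for density support estimation if the volumes of the sets are bounded away from zero.

*AMS Subject Classification:* Primary 62C20; secondary 62M30, 03C64.

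*Key words and phrases:* Density support, iterated logarithm, o-minimality, optimal convergence rates, Poisson forest.

**1. Introduction.** In the *Poisson forest problem* one sees a Poisson process confined to an unknown set $G$ and has to recover $G$ (Ripley and Rasson (1977)). The version with fixed sample size is *density support estimation*. If the intensity jumps to zero at the boundary, both are multidimensional change-point problems. Their optimal rates are known for convex sets and for sets with smooth boundaries; see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995).

For classes with finitely many parameters the picture is incomplete. Tsybakov (1994) treated these two problems together with edge estimation in regression. He obtained the upper bound $(\log n)/n$ and the lower bound $1/n$, and suggested that chaining removes the logarithm. This requires further assumptions: Brunel (2013) showed that the logarithm is necessary for polytopes in the regression model. For polytopal supports the bounds of Brunel (2016) differ by a logarithmic factor. The intermediate factor $\log\log n$ appears in some spline regression models (Gao, Han and Zhang (2020), Shen, Han and Han (2020)). General entropy bounds for the classes considered here (Onshuus and Quiroz (2015)) lead only to $(\log n)/n$.

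The theory of Le Cam (1973) and Birgé (1983) determines rates from local entropy when Kullback divergences are comparable to squared Hellinger distances. This condition fails for moving supports, and the rate is no longer a metric invariant. For example, the subintervals of $[0,1]$ and their complements form isometric classes, with rates $1/n$ and $(\log n)/n$ respectively.

In this paper we find all the rates that infinite subanalytic classes can have in the Poisson forest and support problems. No identifiability or smoothness in the parameter is assumed. The rate is governed by families of sets which have large holes in a common set but protrude from it very little (Sections 4 and 7). The main difficulty is to count such families, since a cardinality is not a function to which real geometry applies. In Sections 5 and 6 we replace it by an expression with a bounded number of suprema and infima, whose order of magnitude can be described.

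**2. Statistical Models.** Write $|A|$ for Lebesgue measure and $d_1(G,G')=|G\Delta G'|$. Let $\mathcal G$ be a class of Borel subsets of $[0,1]^N$. Fix $0<Q_0\le1\le Q_1$, and let $\mathcal Q$ be any set of Borel functions with values in $[Q_0,Q_1]$ which contains $Q\equiv1$. Both $G\in\mathcal G$ and $Q\in\mathcal Q$ are unknown.

*Model P.* (Poisson forest) The data are a Poisson process of intensity $nQ(x)I\{x\in G\}$. Here $n$ need not be an integer.

*Model S.* (Density support) The data are $n$ independent points with density proportional to $Q(x)I\{x\in G\}$. In this model we always assume that $|G|\ge m_0>0$ for all $G\in\mathcal G$.

We call $\psi_n$ the *optimal rate* if, as $n\to\infty$,
$$\inf_{\hat G_n}\ \sup_{G\in\mathcal G,\,Q\in\mathcal Q}E\,d_1^q(\hat G_n,G)\asymp\psi_n^q\qquad\text{for every }q>0 .$$
Estimators may be randomized. The letters $c,C$ denote positive constants which may change from line to line.

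It suffices to study Model P, because we prove upper bounds for all $Q$ between arbitrary positive constants and lower bounds for $Q\equiv1$. Indeed, retaining a Poisson$(n/2)$ number of the points of Model S produces Model P with other constants $Q_0,Q_1$. Conversely, Model P with intensity $(2n/m_0)I_G$ supplies $n$ uniform points in $G$. Each reduction fails with probability at most $e^{-cn}$.

**3. Assumptions on the Class and the Main Results.** "Subanalytic" always means globally subanalytic, that is, definable in the real field with restricted analytic functions. Semialgebraic sets are subanalytic. A class $\mathcal G=\{G_\theta:\theta\in\Theta\subset\mathbb R^K\}$ is *subanalytic* (*semialgebraic*) if $\Theta$ and $\{(\theta,x):x\in G_\theta\}$ are so. Examples are polytopes with at most $r$ vertices, unions of $r$ ellipsoids, and sublevel sets of polynomials of bounded degree. Assigning one fixed member to all $\theta\notin\Theta$, we may take $\Theta=\mathbb R^K$. The class is *infinite* if it has infinitely many members modulo null sets.

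For $x\ge1$ put $\log_0x=x$ and $\log_jx=1+\log(\log_{j-1}x)$. A *logarithmic factor* is a function
$$\ell(x)=\prod_{j=1}^k(\log_jx)^{\alpha_j},\quad\alpha_j\in\mathbb Q,\qquad\text{such that }c\le\ell(x)\le C\log_1x .$$
It either is identically 1 or tends to infinity, and it satisfies
$$\ell(x)\le C\ell(x')\quad\text{for }1\le x\le x'^2 .\tag{3.1}$$

THEOREM 1. *For every infinite subanalytic class $\mathcal G$ there is a logarithmic factor $\ell$, depending only on $\mathcal G$, such that $\ell(n)/n$ is the optimal rate in Model P. If $\inf_{G\in\mathcal G}|G|>0$, it is also the optimal rate in Model S.*

THEOREM 2. *For every logarithmic factor $\ell$ there are $N$ and a semialgebraic class in $[0,1]^N$ whose optimal rate in both models is $\ell(n)/n$. For $\ell=(\log_1)^\alpha$ with rational $\alpha\in[0,1]$ one can take $N=2$.*

We call a set or function *definable* if it is definable when the exponential function is also allowed. Suprema and infima of definable functions over definable sets are definable. We use the following known facts.

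(F1) *O-minimality* (van den Dries and Miller (1994), van den Dries (1998)). In a definable family of subsets of $\mathbb R$ the number of components is bounded. In a definable family of functions of one variable the number of intervals of monotonicity is bounded. A definable family of nonempty sets has a definable, hence Borel, selection.

(F2) *Preparation* (Lion and Rolin (1997), after Parusiński; see Cluckers and Miller (2011), Theorem 2.4). Let $a_i(p,t)$, $t\in\mathbb R$, be finitely many positive subanalytic functions. Their domain splits into finitely many subanalytic graphs $t=t(p)$ and bands $t_1(p)<t<t_2(p)$, possibly unbounded. On each band
$$a_i(p,t)\asymp A_i(p)\,|t-\zeta(p)|^{\kappa_i},$$
where $\kappa_i\in\mathbb Q$, the functions $A_i,\zeta$ are subanalytic, and $t\ne\zeta(p)$.

(F3) The volume of a bounded set in a subanalytic family is a definable function of the parameter (Comte, Lion and Rolin (2000)).

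(F4) A subanalytic class is a Vapnik–Červonenkis class (Laskowski (1992)). This has two consequences for every Borel set $A$ of positive measure. First, at most $(C|A|/\delta)^C$ members have traces on $A$ at mutual distances at least $\delta$, where $\delta\le|A|$ (Dudley (1978)). Second, for $\nu$ independent uniform points in $A$, the supremum of $|A\setminus G'|$ over the members $G'$ containing all the points has expectation at most $C|A|\log(2+\nu)/(1+\nu)$ (Blumer et al. (1989)).

**4. The Estimator and Its Convergence Rate.** Let $0<\varepsilon\le1$ and $L,B\ge1$. An *$(\varepsilon,L,B)$-configuration* consists of a Borel set $H\subset[0,1]^N$ and members $G_1,\dots,G_M$ of $\mathcal G$, with $M\ge e^L$, such that
$$|H\setminus G_i|\le B\varepsilon,\qquad|G_i\setminus H|\le B\varepsilon/L,\qquad d_1(G_i,G_j)\ge\varepsilon/B\quad(i\ne j).$$

PROPOSITION 1. *Let $\mathcal G$ be subanalytic and let $\ell$ be a logarithmic factor. Suppose that for every $B$ there is $C_B$ such that $L\le C_B\ell(1/\varepsilon)$ for each $(\varepsilon,L,B)$-configuration in which $H$ is a union of three members of $\mathcal G$. Then in Model P there is an estimator with $E\,d_1^q(\hat G_n,G)=O((\ell(n)/n)^q)$ for every $q>0$, uniformly in $G$ and $Q$.*

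*Proof.* Suppose first that we know $G_0\in\mathcal G$ with $d_1(G_0,G)\le\varepsilon$. Put $B=300Q_1/Q_0$, $L=1+C_B\ell(1/\varepsilon)$ and $m=CL/\varepsilon$, with $C$ large. Using three independent processes of intensity $mQI_G$, we shall find a member of $\mathcal G$ within $\varepsilon/6$ of $G$ with probability at least $3/4$. All choices below can be made measurably by (F1) and (F3).

*Covering $G$.* By one fixed rule, choose for $i=1,2$ a member $G_i$ within $\varepsilon$ of $G_0$ which contains the $i$th process. The following estimate is the argument of Aden-Ali et al. (2024). Let $\pi(x)=P(x\notin G_1)$ and $A_t=\{x\in G:\pi(x)\ge t\}$. Applying (F4) to a subprocess of intensity $mQ_0$ on $A_t$ gives
$$t|A_t|\le E|A_t\setminus G_1|\le Cm^{-1}\log(2+m|A_t|).$$
Hence $m|A_t|\le Ct^{-3/2}$, and
$$E|G\setminus(G_1\cup G_2)|=\int_G\pi^2=\int_0^12t|A_t|\,dt\le C/m .$$
Put $H=G_0\cup G_1\cup G_2$. With probability at least $7/8$ the true set belongs to
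$$\mathcal G_H=\{G'\in\mathcal G:\ |G'\setminus H|\le\varepsilon/L,\ |H\setminus G'|\le3\varepsilon\}.$$

*Selection on a net.* By hypothesis, a maximal $\varepsilon/B$-separated subset of $\mathcal G_H$ has fewer than $e^L$ elements. Minimize over it the contrast $\gamma(G')=mQ_0|G'|/2-\#(G')$, where $\#$ counts points of the third process. With $s=I_{G'}-I_{G''}$,
$$\log Ee^{\gamma(G'')-\gamma(G')}=m\int\Big[QI_G(e^s-1)-\frac{Q_0s}2\Big]\le-\frac{mQ_0}8d_1(G,G')+3mQ_1d_1(G,G'').$$
Take for $G''$ a net point within $\varepsilon/B$ of $G$. The minimizer is then farther than $\varepsilon/6$ from $G$ with probability at most $\exp(L-mQ_0\varepsilon/100)\le1/8$.

*Iteration.* Repeat this construction $r$ times independently, and choose an output which has more than half of the outputs within distance $\varepsilon/3$. It is within $\varepsilon/2$ of $G$ with probability at least $1-e^{-r/8}$. If there is no such output, or if it is farther than $2\varepsilon$ from $G_0$, keep $G_0$.

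Start from any member of $\mathcal G$ and perform these steps with $\varepsilon=2^{-j}$ and $r=(J-j)^2$, for $j=0,\dots,J-1$. The total intensity required is $O(2^J\ell(2^J))$. Splitting the data at random, we can therefore take $2^{-J}\asymp\ell(n)/n$. If no step fails, the error is at most $2^{-J}$. If step $j$ is the first to fail, the error is at most $5\cdot2^{-j}$, and this has probability at most $e^{-(J-j)^2/8}$. Summation over $j$ completes the proof. ∎

**5. Orders of Magnitude.** We need a class of functions which contains volumes and is stable under suprema and infima. It is related to the log-analytic functions of Lion and Rolin (1997), but it records only orders of magnitude.

Put $\lambda(u)=\log(1+|u|)$, so that $|\lambda(u)-\lambda(u')|\le\lambda(u-u')$. A *term* is built from real variables by rational linear combinations, $|\cdot|$ and $\lambda$. Terms are Lipschitz, and the maximum of two terms is a term. The *depth* in $u$ is the largest number of $\lambda$'s enclosing an occurrence of $u$; it is $-1$ if $u$ does not occur. If $b$ is the point nearest to $u$ among $b_1,\dots,b_s$, then
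$$\lambda(u-b_i)=\max\{\lambda(u-b),\lambda(b-b_i)\}+O(1).\tag{5.1}$$
All $O(1)$ bounds in this section are uniform in the variables.

LEMMA 1. *For a finite set of terms $F(z,u)$ there are terms $b_1(z),\dots,b_s(z)$ with the following property. On each of the closed intervals ("gaps") into which these points divide $\mathbb R$, each $F$ has the form*
$$F(z,u)=\kappa u+\Phi\big(z,\lambda(u-b_1),\dots,\lambda(u-b_s)\big)+O(1).\tag{5.2}$$
*The slope $\kappa\in\mathbb Q$ and the term $\Phi$ may depend on $z$ and on the gap, but belong to a finite list. If $F$ contains $u$, the depth of $\Phi$ in its last $s$ variables is less than the depth of $F$ in $u$. If $\kappa\ne0$, then $\min_i|u-b_i|=O(1+|F(z,u)|)$ on the gap.*

*Proof.* Adding points $b_i$ is harmless, and we always include $0$. We prove (5.2) by induction on the construction of the term. Variables and linear combinations are immediate. Suppose that $F$ satisfies (5.2), and consider $|F|$ and $\lambda(F)$ on one gap. If $\kappa=0$, apply $|\cdot|$ or $\lambda$ to $\Phi$. If $\kappa\neq0$, we use the consequence of (5.2)
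$$F(u)-F(u')=\kappa(u-u')+O(1+\lambda(u-u')).\tag{5.3}$$

Suppose that $F$ has no zero in the gap. Then $|F|=\pm F$. By (5.3) the gap has an endpoint $b$ such that $1+|F(u)|\asymp1+|F(b)|+|u-b|$. Thus $\lambda(F)=\max\{\lambda(F(b)),\lambda(u-b)\}+O(1)$, as required.

Suppose that $F$ has a zero $b+v$ in the gap, where $b$ is the nearest of the $b_i$. By (5.1) and (5.2), $v=\Psi(z,\lambda(v))+O(1)$ for a term $\Psi$ from a finite list. Therefore $v=\Psi(z,0)+O(1+\lambda(v))$, which gives $\lambda(v)=\lambda(\Psi(z,0))+O(1)$. So the zero is within $O(1)$ of the term
$$b^*=b+\Psi\big(z,\lambda(\Psi(z,0))\big).$$
Add all these terms to the $b_i$. By (5.3), $1+|F|\asymp1+|u-b^*|$ on the old gap. Hence $\lambda(F)=\lambda(u-b^*)+O(1)$, and $|F|=\pm F+O(1)$ on each side of $b^*$.

This completes the induction. Applying the same step once more to $F$ itself gives the last assertion. ∎

A function on $\mathbb R^k$ is *admissible* if it is Lipschitz and is at each point within $O(1)$ of one of finitely many terms. A function $f$ with values in $[0,\infty]$ is a *gauge* if its domain splits into finitely many subanalytic sets, on each of which $f\equiv0$, or $f\equiv\infty$, or
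$$\log f=g(\log a_1,\dots,\log a_k)+O(1)$$
with $g$ admissible and the $a_i$ positive and subanalytic.

Nonnegative subanalytic functions are gauges. Sums, maxima, minima and rational powers of gauges are gauges. So are products of finite gauges, compositions of gauges with subanalytic maps, and $1+|\log f|$ for a gauge $0<f<\infty$.

LEMMA 2. *If $f(p,t)$ is a gauge, then so are $\sup_tf$, $\inf_tf$ and, for Borel $f$, $\int f\,dt$. Here $t$ runs over the fibres of the domain of $f$.*

*Proof. Step 1.* Fix a finite set of terms $F(z,u)$. Let $g$ be a continuous function on a closed interval $J$ which is at each point within $O(1)$ of one of the $F(z,\cdot)$. Put
$$S(g)=\sup_Jg,\qquad I(g)=\log\Big(e^{S(g)}+\int_Je^g\Big).$$
We claim that each of these is either $+\infty$ or within $O(1)$ of a term in $z$ and the finite endpoints of $J$, taken from a finite list.

We shall use a consequence of connectedness. If a continuous function on an interval is at each point within $O(1)$ of one of boundedly many functions of oscillation at most $\omega$, then its own oscillation is $O(1+\omega)$.

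Argue by induction on the depth in $u$. Apply Lemma 1 to the terms and their differences, and add the endpoints of $J$ to the $b_i$. Up to $O(1)$, both $S$ and $I$ are maxima of their values on the gaps in $J$, so we may assume that $J$ is a gap. If its length is bounded, both equal $g(b)+O(1)$ at an endpoint $b$.

Otherwise the slopes in (5.2) are uniquely determined. By the last assertion of Lemma 1, terms with different slopes are far apart except within $O(1)$ of the ends of $J$. By continuity, $g$ follows terms of a single slope $\kappa$ away from the ends, and hence, with a larger $O(1)$, on all of $J$. There are three cases.

(a) $\kappa\ne0$. Connectedness, applied to $g-\kappa u$, shows that $g$ satisfies (5.3). Then $S$ and $I$ are infinite or are within $O(1)$ of the value of $g$ at an endpoint.

(b) $\kappa=0$ and the depth is at most $0$. Then $g=\Phi(z)+O(1)$ for a single $\Phi$. Thus $S=\Phi+O(1)$ and $I=\Phi+\lambda(|J|)+O(1)$.

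(c) $\kappa=0$ and the depth is positive. Cut $J$ at its midpoint if it is bounded. On the part adjacent to an endpoint $b$, write $g(u)=\tilde g(w)$ with $w=\lambda(u-b)$. By (5.1) and (5.2), both $\tilde g$ and $\tilde g+w$ follow terms of smaller depth. We have $S(g)=S(\tilde g)$ and $\int e^gdu=\int e^{\tilde g+w}dw$. Since $\tilde g$ has bounded oscillation on unit intervals, $I(g)=I(\tilde g+w)+O(1)$. The induction hypothesis proves the claim.

*Step 2.* Let $g(z,u)$ be admissible, and let $J$ be the segment between two variable points, or a half-line with variable endpoint, or $\mathbb R$. Then $S$ and $I$ are each either identically infinite or Lipschitz in $z$ and the endpoints. In the latter case they are admissible by Step 1.

*Step 3.* It suffices to take $t\in\mathbb R$ and to consider one band of (F2), since graphs are trivial. On the band, $|t-\zeta(p)|$ ranges over an interval $(\beta_1(p),\beta_2(p))$, and $\log f$ is, up to $O(1)$, an admissible function of the $\log A_i(p)$ and of $u=\log|t-\zeta(p)|$. Subdivide the base according to whether $\beta_1=0$, whether $\beta_2=\infty$, and whether $\beta_2\le3\beta_1$.

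Step 2 gives the assertion for the supremum, and for the infimum on passing to $1/f$. If $\beta_2\le3\beta_1$, the integral is comparable to $(\beta_2-\beta_1)\sup f$. Otherwise the range of $u$ has length greater than 1, and the integral is comparable to $\exp I(g+u)$. ∎

By Lemma 2 and (F3), volumes in bounded subanalytic families are definable gauges.

A *scale* is a sequence of functions on $\mathbb R$ of the form
$$u_0(t)=t/h,\qquad v_j(t)=u_j(t)-u_j(a_j),\qquad u_{j+1}=\lambda(v_j),$$
with parameters $h>0$ and $a_j\in\mathbb R$. The use of rapidly growing sequences in the next lemma resembles Bukh and Matoušek (2014).

LEMMA 3. *Let $0<f<\infty$ be a definable gauge.*

*(i) If $f$ is defined on $(0,1]$, then $f(t)\asymp\prod_{j=0}^k(\log_j(1/t))^{\alpha_j}$ as $t\to0$, for some $k$ and rational $\alpha_j$.*

*(ii) If $f=f(p,t)$ with $t\in\mathbb R$, there are $m,k,C_1$ with the following property. Let $Z\ge C_1$, and let $t_1<\dots<t_k$ lie in the domain of $f(p,\cdot)$. Suppose that the functions $u_1,\dots,u_m$ of some scale are monotone along this sequence, with all increments at least $Z$ in absolute value. Then for some $i\ne i'$ the number $|\log f(p,t_i)-\log f(p,t_{i'})|$ is at most $C_1$ or at least $Z/C_1$.*

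*Proof.* By (F1) and (F2), for each $p$ the domain splits into boundedly many points and intervals, and on each interval
$$\log f=F(z,\log|t-\zeta|)+O(1).\tag{5.4}$$
Here $z,\zeta$ are constants and $F$ is a term from a finite list.

(i) As $t\to0$, the functions $\sum_{j\ge1}\kappa_j\log_j(1/t)+O(1)$, with finitely many rational $\kappa_j$, are stable under the operations which form terms. They include the arguments of $F$ in (5.4).

(ii) We pass to subsequences a bounded number of times, each time keeping a fixed proportion of the points, less a bounded number. So two points survive if $k$ is large. First arrange that (5.4) holds with the same $F,z,\zeta$ at all points. After the first and last points are dropped, each $|v_j|$ with $j<m$ is at least $e^Z-1$, and it is monotone with successive ratios at least $e^Z$.

Consider a function of the form
$$a+\kappa v_i+O(1+\lambda(v_i)),\qquad\kappa\ne0,\quad i<m,\tag{5.5}$$
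where $a$ is any constant and $\kappa$ belongs to a finite list. At all points but one, $|\kappa v_i|\le|a|/4$ or $|\kappa v_i|\ge4|a|$. On a subsequence, therefore, the function has constant sign, and its modulus is large and comparable either to $|a|$ or to $|v_i|$. The logarithm of its modulus is then a constant or $u_{i+1}$, up to $O(1)$.

It follows by induction that, on a subsequence, each subterm of (5.4) equals
$$\text{const}+\sum_{1\le j<m}\kappa_ju_j+O(1),\tag{5.6}$$
with coefficients from a finite list, provided that $m$ exceeds the depth of $F$ by at least 2. Indeed, $(t-\zeta)/h$ has the form (5.5) with $i=0$. Also, if $\kappa_i$ is the first nonzero coefficient in (5.6), then (5.6) has the form (5.5), since all later $u_j$ are 1-Lipschitz functions of $\lambda(v_i)$.

Thus $\log f$ has the form (5.6). If all coefficients vanish, its increments are $O(1)$. Otherwise an increment equals $\kappa_ix+O(1+\lambda(x))$, where $x$ is the increment of $u_i$ and $|x|\ge Z$. ∎

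**6. Packing Numbers under a Constraint.** We begin with pseudometrics on the line.

LEMMA 4. *For each $p$ let $\rho_p$ be a bounded pseudometric on $\mathbb R$, and suppose that $\exp\rho_p(s,t)$ is a definable gauge in $(p,s,t)$. Let $\nu_p(r)$ be the supremum of the number of nonoverlapping compact intervals of $\rho_p$-diameter at least $r$. There are a constant $C$ and a function $0\le V(p,T)\le\sup\rho_p$, $T\geq 1$, such that $e^V$ is a definable gauge and, for $T\ge C$:*

*(a) if $C\le r\le\log T$ and $\nu_p(r)\ge T^5$, then $V(p,T)\ge r/C$;*

*(b) if $V(p,T)>1$, then $\nu_p(1)\ge\lfloor T\rfloor$.*

*Proof.* Let $\Delta(s,t)$ be the diameter of $[s,t]$. By Lemma 2, $e^\Delta$ is a definable gauge. Take $m,k,C_1$ from Lemma 3(ii), applied to $e^\Delta$ as a function of $t$ with parameters $(p,s)$. Define
$$V=\sup_{u,\ a<b}\ \inf_{a\le s\le t\le b}\max\big\{\Delta(s,t),\ \lambda(u(b)-u(a))-\lambda(u(t)-u(s))-\log T\big\},$$
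where $u$ runs over the functions $u_0,\dots,u_{m+1}$ of all scales. By induction on $j$, $1+|u_j(t)-u_j(s)|$ is a gauge in $s,t$ and the parameters of the scale. Hence $e^V$ is a definable gauge. Taking $(s,t)=(a,b)$ shows that $V\le\sup\rho_p$. We call $|u(t)-u(s)|$ the *$u$-length* of $[s,t]$.

(b) Choose $u,a,b$ for which the infimum exceeds 1. Taking $s=t$ shows that the $u$-length $U$ of $[a,b]$ is positive. By continuity, $[a,b]$ contains $\lfloor T\rfloor$ nonoverlapping intervals of $u$-length $U/T$. For these the second entry of the maximum is nonpositive, so their diameters exceed 1.

(a) Put $B=C_1+4$, $r'=r/(kB)$ and $S=T^2$; we may assume $r'\ge1$. Suppose that $V<r'$. Call an interval *light* if its diameter is less than $r'$, and *heavy* if its diameter is at least $3r'$. Fix $\lceil T^5\rceil$ nonoverlapping intervals of diameter at least $r$, and call them *marked*. They are heavy. Since $V<r'\le\log T$, for each $u$ every interval $[a,b]$ contains a light $[s,t]$ with
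$$1+|u(t)-u(s)|>(1+|u(b)-u(a)|)/S.\tag{6.1}$$

Using $u=t/h$ with small $h$, we see that the points with no light neighbourhood form a set with empty interior. By (F1) their number is bounded. So some compact interval $J_0$ avoids them and contains $cT^5$ marked intervals. Choose $h$ so that all subintervals of $J_0$ of length at most $h$ are light.

We construct a scale with $u_0=t/h$ and compact intervals $J_0\supset\dots\supset J_{m+1}$ such that, for each $j$,

(6.2) $u_j$ is monotone on $J_j$, the interval $J_j$ contains $c_jT^5$ marked intervals, and every heavy subinterval of $J_j$ has $u_j$-length at least $1/(4S)$.

This holds for $j=0$. Given $u_j$ and $J_j$, let $\sigma(t)$ be the supremum of the $u_j$-lengths of the light subintervals of $J_j$ containing $t$. By (F1), $\sigma$ is monotone on a compact interval $J'\subset J_j$ containing a fixed proportion of the marked intervals of $J_j$. Let $a_j$ be an endpoint of $J'$ at which $\sigma$ is least.

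Applying (6.1) between $a_j$ and $t$, and using the monotonicity of $\sigma$, gives $1+\sigma\ge(1+|v_j|)/S$ on $J'$. Hence
$$\sigma\ge(1+|v_j|)/(2S)\quad\text{on }J_{j+1}=\{t\in J':|v_j(t)|\ge2S\}.$$
By (6.2), passing from $J'$ to $J_{j+1}$ loses at most $8S^2+1=O(T^4)$ marked intervals.

Suppose that $I=[s,t]\subset J_{j+1}$ has $u_j$-length less than $\inf_I\sigma$. Then for each $x\in I$ one of $[s,x]$ and $[x,t]$ is light. The point $\sup\{x\in I:[s,x]\text{ is light}\}$ has a light neighbourhood. So $I$ is a union of three consecutive light intervals, and is not heavy.

A heavy $I\subset J_{j+1}$ therefore has $u_j$-length at least $(1+\min_I|v_j|)/(2S)$. Its $u_{j+1}$-length is at least $\log(1+1/(2S))\ge1/(4S)$. This proves (6.2) for $j+1$.

For large $T$ there is a marked interval $[s_0,s_1]$ with $4S^2$ marked intervals of $J_{m+1}$ on each side. The functions $u_1,\dots,u_{m+1}$ are nonnegative and monotone on $J_{m+1}$, so by (6.2) they are at least $S$ on $[s_0,s_1]$. Since $1+|v_j|=e^{u_{j+1}}$, every heavy subinterval of $[s_0,s_1]$ has $u_j$-length at least $Z=e^S/(4S)$ for all $j\le m$.

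On $[s_0,s_1]$ the function $\Delta(s_0,\cdot)$ increases from 0 to at least $r=kBr'$. Since each point has a light neighbourhood, there are $t_1<\dots<t_k$ in $[s_0,s_1]$ with
$$iBr'\le\Delta(s_0,t_i)\le(iB+1)r'.$$
The intervals $[t_i,t_{i+1}]$ are heavy, so Lemma 3(ii) applies. But any two of these values differ by more than $C_1$ and by at most $r\le\log T<Z/C_1$. This contradiction shows that $V\ge r'$. ∎

PROPOSITION 2. *Let $\delta_p(\theta,\theta')$ be pseudometrics on $\mathbb R^K$ and let $W_p(\theta)\ge1$. Suppose that both are finite definable gauges in all their variables. For $B\ge1$ let $M_p(B)$ be the supremum of the cardinalities of subsets of $\{W_p\le B\}$ with mutual distances at least $1/B$. There are a definable gauge $0<\Gamma(p,T)\le1$, $T\geq 1$, and an integer $D$ such that, for $T\ge D$:*

*(a) if $M_p(B)\ge T^D$, then $\Gamma(p,T)\ge1/(3B)$;*

*(b) if $\beta=(3/\Gamma(p,T))^D\le T$, then $M_p(\beta)\ge\sqrt T$.*

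*Proof.* We absorb the constraint into the metric by means of a new variable $\Lambda\ge1$. Put $\varphi=\max\{\log(\Lambda/W_p),0\}$ and
$$\rho(\theta,\theta')=\min\Big\{\log\big(1+\Lambda\delta_p(\theta,\theta')\big)+\Big|\log\frac{W_p(\theta)}{W_p(\theta')}\Big|,\ \ \varphi(\theta)+\varphi(\theta')\Big\}.$$
The first entry is a pseudometric for which $\varphi$ is 1-Lipschitz. So $\rho$ is a pseudometric. It is bounded by $2\log\Lambda$, and $e^\rho$ is a definable gauge. Let $\mathcal N(r)$ be the least number of closed $\rho$-balls of radius $r$ covering $\mathbb R^K$.

For $i\le K$ and fixed $\theta_1,\dots,\theta_{i-1}$, consider the slices
$$\Theta_t=\{(\theta_1,\dots,\theta_{i-1},t)\}\times\mathbb R^{K-i}.$$
By Lemma 2, the Hausdorff $\rho$-distance between $\Theta_s$ and $\Theta_t$ satisfies the assumptions of Lemma 4. Let $\nu^*(r)$ and $V^*(p,\Lambda,T)$ be the suprema of the corresponding $\nu$ and $V$ over $i$ and $\theta_1,\dots,\theta_{i-1}$. We claim that
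$$\mathcal N(Kr)\le(\nu^*(r)+1)^K,\qquad\nu^*(1)\le C\mathcal N(1/4).\tag{6.3}$$

Each family of slices has an $r$-net of at most $\nu^*(r)+1$ slices. Choose such a net for the first coordinate, then a net for the second coordinate inside each chosen slice, and so on. Any point reaches a chosen singleton in $K$ steps of length at most $r$. This gives the first inequality.

For the second, fix a covering by balls of radius $1/4$. An interval of diameter at least 1 contains $s,t$ such that some point of $\Theta_s$ is farther than $1/2$ from $\Theta_t$. A ball $O$ of the covering which contains this point meets $\Theta_s$ and misses $\Theta_t$. So the interval contains a boundary point of $\{t:O\cap\Theta_t\ne\emptyset\}$. By (F1) each ball gives boundedly many such points, and (6.3) follows.

By (6.3) and Lemma 4 there is an integer $C_2$ such that, for $T\ge C_2$,
$$C_2\le r\le\log T,\ \ \mathcal N(r)\ge T^{C_2}\ \Longrightarrow\ V^*\ge r/C_2,\tag{6.4}$$
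$$V^*>1\ \Longrightarrow\ \mathcal N(1/4)\ge T/C_2.\tag{6.5}$$
Put $\tau=1/(4C_2)$ and
$$\Gamma(p,T)=\inf_{1\le\Lambda\le T}\Lambda^{-\tau}\exp V^*(p,\Lambda,T).$$
This is a positive definable gauge. It is at most 1, since $\rho=0$ for $\Lambda=1$.

(a) Take $D\ge C_2$. If $\Lambda\ge\max(B^2,e^{4C_2})$, the given $T^D$ points have mutual $\rho$-distances greater than $\frac12\log\Lambda$. Then (6.4) with $r=\frac14\log\Lambda$ gives $\Lambda^{-\tau}e^{V^*}\ge1$. For smaller $\Lambda$ we have $\Lambda^{-\tau}e^{V^*}\ge\Lambda^{-\tau}\ge1/(3B)$.

(b) Take $D\ge1/\tau+2$ and $\Lambda=(3/\Gamma)^{1/\tau}$, so that $8\Lambda\le\beta\le T$. Then $e^{V^*}\ge3$. By (6.5) there are $T/C_2$ points with mutual $\rho$-distances greater than $1/4$. All but at most one have $\varphi>0$, that is, $W_p<\Lambda$.

Sort these points by the value of $\log W_p$ into intervals of length $1/8$. If $D$ is large, one interval receives at least $\sqrt T$ points. Any two of them satisfy $\log(1+\Lambda\delta_p)>1/8$, and hence $\delta_p\ge1/(8\Lambda)\ge1/\beta$. ∎

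**7. Optimality of the Estimator.**

PROPOSITION 3. *Suppose that an $(\varepsilon,L,B)$-configuration exists and $n\le L/(8B\varepsilon)$. Then in Model P with $Q\equiv1$ every estimator satisfies*
$$\sup_{G\in\mathcal G}P\{d_1(\hat G_n,G)\ge\varepsilon/(2B)\}\ge1/3 .$$

*Proof.* Let $P_i$ and $P_H$ be the laws corresponding to $G_i$ and $H$. Under $P_i$, a point falls outside $H$ with probability at most $n|G_i\setminus H|\le1/8$. On samples contained in $H$ we have $dP_i/dP_H\le e^{n|H\setminus G_i|}\le e^{L/8}$. The events $A_i=\{d_1(\hat G_n,G_i)<\varepsilon/(2B)\}$ are disjoint, so
$$M^{-1}\sum_iP_i(A_i)\le1/8+e^{L/8}/M<2/3 .\qquad∎$$

In particular, the lower bound of order $(\ell(n)/n)^q$ holds for all $q>0$ as soon as

(7.1) for all small $\varepsilon$ there is an $(\varepsilon,L,B)$-configuration with $L\ge c\,\ell(1/\varepsilon)$ and $B\le C$.

To see this, take $\varepsilon=c'\ell(n)/n$ with small $c'$ and use (3.1).

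*Proof of Theorem 1.* Let $p$ consist of $\varepsilon\in(0,1]$, $L\ge1$, and the parameters of three members of $\mathcal G$ with union $H$. Apply Proposition 2 to
$$\delta_p(\theta,\theta')=\frac{d_1(G_\theta,G_{\theta'})}\varepsilon,\qquad W_p(\theta)=\max\Big\{1,\ \frac{|H\setminus G_\theta|}\varepsilon,\ \frac{L|G_\theta\setminus H|}\varepsilon\Big\}.$$
For an integer $A\ge1$ define
$$\Omega_A(\varepsilon)=1+\sup\ \min(L,\log T)\,\Gamma(p,T)^A,$$
where the supremum is over $H$, $L$ and $T\ge e$. By Lemma 2 this is a definable gauge.

*The order of $\Omega_A$.* Suppose that the expression under the supremum exceeds a sufficiently large constant. Then $T$ is large and $1/\Gamma\le\log T$, so Proposition 2(b) applies. It provides at least $\sqrt T$ sets forming an
$$(\varepsilon,L',\beta)\text{-configuration},\qquad L'=\tfrac12\min(L,\log T),\quad\beta=(3/\Gamma)^D.\tag{7.2}$$
By (F4), $\sqrt T\le(C\beta/\varepsilon)^C$, while $\beta\le(3\log T)^D$. Hence $\log T\le C\log_1(1/\varepsilon)$. Thus $1\le\Omega_A(\varepsilon)\le C\log_1(1/\varepsilon)$. By Lemma 3(i), $\Omega_A(\varepsilon)\asymp\ell_A(1/\varepsilon)$ for a logarithmic factor $\ell_A$. We prove the theorem with $\ell=\ell_{2D+1}$.

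*Upper bound.* Consider an $(\varepsilon,L,B)$-configuration in which $L$ is large and $H$ is a union of three members. Proposition 2(a) with $T=e^{L/D}$ gives $L\le D(3B)^{2D+1}\Omega_{2D+1}(\varepsilon)$. So Proposition 1 applies.

*Lower bound.* If $\ell\equiv1$, consider the set of distances between members of $\mathcal G$. It is definable. It has arbitrarily small positive elements, because $\mathcal G$ is infinite and totally bounded. By (F1) it contains $1/n$ for all large $n$. For two sets at distance $1/n$ and $Q\equiv1$, the observations can be coupled to coincide with probability $e^{-1}$. This gives the lower bound $cn^{-q}$.

Let $\ell\to\infty$. We must show that $\beta$ in (7.2) can be kept bounded. Take $p,T$ for which $\omega=\min(L,\log T)\Gamma^{2D}$ is large, and put $n=L'/(8\beta\varepsilon)$. For small $\varepsilon$ we have $1/\varepsilon\le n\le1/\varepsilon^2$. Proposition 3 and the upper bound just proved give $\varepsilon/\beta\le C\ell(n)/n$. Consequently
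$$\omega\le CL'/\beta^2\le C\ell(1/\varepsilon).$$
It follows that $\Omega_{2D}\le C\Omega_{2D+1}$ for small $\varepsilon$.

Now choose $p,T$ attaining at least half of the supremum in $\Omega_{2D+1}(\varepsilon)$. The last inequality forces $\Gamma(p,T)\ge c$. So the configuration (7.2) has $\beta\le C$ and $L'\ge c\,\ell(1/\varepsilon)$, which is (7.1). Model S follows by Section 2. ∎

**8. Classes with a Prescribed Rate.** Each set in the construction has a small hole, which is hard to locate, and a small island, which reveals the location of the hole. The ratio of their volumes fixes the rate.

*Proof of Theorem 2.* Let $y=(y_0,\dots,y_k)$ with $1\le y_j\le y_0$. Put $g_j=\log(ey_{j-1})$ and $y_j^*=\log_jy_0$. For a large integer $A$ let
$$\omega(y)=\prod_{j=1}^ky_j^{\alpha_j}\Big(\frac{y_jg_j}{y_j^2+g_j^2}\Big)^A .$$
If $\xi=\max_j|\log(y_j/g_j)|$, then $|\log(y_j/y_j^*)|\le j\xi$ by induction. So for $A\ge k\sum|\alpha_j|$,
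$$\omega(y)\le\ell(y_0)\ \text{ for all }y,\qquad\omega(y^*)\ge c\,\ell(y_0).\tag{8.1}$$
For $\ell=(\log_1)^\alpha$ use instead $\omega=y_1^\alpha g_1/(g_1+y_1)$, which also satisfies (8.1).

In both cases $\omega=v/v'$, where $v$ and $v'$ are sums of expressions $a(y)g_{j_1}\cdots g_{j_s}$ and each $a$ is a product of rational powers of the $y_j$. Take $N$ greater than every $s$; in the second case $N=2$. Multiply both $v$ and $v'$ by $e^{-N}y_0^{-A'}$, with a large integer $A'$. To each summand and each interval $I\subset[0,1]$ associate the semialgebraic set
$$\big\{x\in[0,1]^N:\ x_i\ge(ey_{j_i-1})^{-1}\ (i\le s),\quad x_1\cdots x_{s+1}\in a(y)I\big\}.\tag{8.2}$$
Its measure is $|I|$ times the summand.

Let $I=[t,t+w]$, where $0\le t\le1/2$ and $w=1/(2y_0)$. Form $G(y,t)$ by placing scaled copies of the following sets in disjoint congruent subcubes:

1. the whole cube, and the slabs $\{x_1\le1/y_j\}$ for $j=0,\dots,k$;
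2. for each summand of $v$, the complement of (8.2); the removed parts make up the *hole*;
3. for each summand of $v'$, the set (8.2); these parts make up the *island*.

The class is semialgebraic, and its volumes are bounded away from zero. Omitting the common scale factor, we have
$$d_1(G(y,t),G(y,t'))=2(v+v')\min(|t-t'|,w).\tag{8.3}$$
Put $z=(1/y_0,\dots,1/y_k)$, which ranges over a convex set. The slabs show that the distance between two members is at least $|z-z'|_\infty$. For large $A'$, the endpoints of the $x_{s+1}$-sections of (8.2) have bounded derivatives in $z$. So $z\mapsto G(y,t)$ is Lipschitz, uniformly in $t$.

*Lower bound.* For $\ell\equiv1$ it follows from Theorem 1. Otherwise take $y=y^*$ and $t=0,w,2w,\dots$, which gives at least $y_0$ sets. Let $H$ be the set with the hole filled and the island removed, and put $\varepsilon=vw$. Then $|H\setminus G|=\varepsilon$ and $|G\setminus H|=\varepsilon/\omega(y^*)$, and the mutual distances are at least $2\varepsilon$. This is an $(\varepsilon,c\,\ell(y_0),1)$-configuration for large $y_0$. Since $\varepsilon$ is continuous in $y_0$ and $\log(1/\varepsilon)\asymp\log y_0$, condition (7.1) holds.

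*Upper bound.* Consider any $(\varepsilon,L,B)$-configuration with $L$ large; constants may now depend on $B$. Its diameter is $O(\varepsilon)$, so at least $e^L/(CL)^{k+1}$ of its members have values of $z$ within $\varepsilon/L$ of each other. Giving them a common $y$ changes each by $O(\varepsilon/L)$. We obtain $M'\ge e^{L/2}$ sets $G_i=G(y,t_i)$ with mutual distances of order $\varepsilon$, and with
$$|H\setminus G_i|\le C\varepsilon,\qquad|G_i\setminus H|\le C\varepsilon/L .$$

As $M'$ is large, (8.3) forces $(v+v')w\asymp\varepsilon$ and $|t_i-t_j|\ge cw$. Hence $cM'$ of the islands are pairwise disjoint, and each has measure $v'w\asymp\varepsilon/(1+\omega)$. The part of $H$ lying in the subcubes of the islands has measure $O(\varepsilon)$. So one island meets $H$ in measure $O(\varepsilon/M')$, and therefore $\varepsilon/(1+\omega)\le C\varepsilon/L$.

Finally, $\varepsilon\le Cw$ gives $y_0\le C/\varepsilon$. By (8.1), $L\le C\ell(1/\varepsilon)$, and Proposition 1 applies. ∎

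*Example.* Fix $r\ge4$ and $0<m_0<1/2$. For the convex polygons in $[0,1]^2$ with at most $r$ vertices and area at least $m_0$, the optimal rate is $(\log\log n)/n$.

For the lower bound, let $H=\{x\in[0,1]^2:x_1+x_2\le1\}$. Cut off at the origin the triangles with legs $4^{i}\sqrt{2\varepsilon}$ and $4^{-i}\sqrt{2\varepsilon}$, for $0\le i\le c\log(1/\varepsilon)$. They have area $\varepsilon$, and two of them overlap in area at most $\varepsilon/2$. This gives (7.1).

For the upper bound, consider a configuration with $L\ge4B^2$. Each point of $G_1\setminus G_i$ lies in a half-plane cutting area at most $2B\varepsilon$ from $G_1$. The set $U$ of all such points of $G_1$ has area $O(\varepsilon\log_1(1/\varepsilon))$. This is the classical bound for the wet part of a triangle (Bárány and Larman (1988)), applied to a triangulation of $G_1$. The traces of the $G_i$ on $U\cup(H\setminus G_1)$ are $\varepsilon/(2B)$-separated. So (F4) gives $L\le C\log_2(1/\varepsilon)$.

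**9. Concluding Remarks.**

1. The classes in the proof of Theorem 2 all contain $\varepsilon^{-c}$ sets at mutual distances of order $\varepsilon$, for every small $\varepsilon$. In the edge estimation model $Y_i=I\{X_i\in G\}+\xi_i$, with uniform random design and Gaussian errors, they all have the rate $(\log n)/n$. This follows from Fano's lemma and Theorem 2 of Tsybakov (1994). Thus the agreement between edge estimation and the Poisson forest, familiar from smooth and convex classes, does not extend to parametric classes.

2. We do not determine which logarithmic factors occur in a given dimension. In the general construction of Section 8 the dimension grows with the number and size of the exponents.

3. The results concern the metric $d_1$ and zero background. The covering step of Section 4 uses the fact that every observed point belongs to $G$. The Hausdorff metric and small positive backgrounds are not treated here.
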